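# Convergence of Modified Retrace without Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified Retrace (MRetrace) is an off-policy temporal difference algorithm with linear function approximation. Its convergence with probability one was originally derived from the Borkar–Meyn theorem and a diagonal dominance criterion. In this paper, we give a short proof that imports no convergence theorem from stochastic approximation or martingale theory. Time is cut into blocks of small total step size. One variance bound shows that the noise accumulated over a block tends to zero, and each block then contracts the error up to a second-order term. The proof covers both independent samples and a single trajectory, requires only second moments, and allows every Robbins–Monro step-size sequence. It also gives the convergence and the limit of TD-MRetrace.

## 1 FROM A POSITIVE DEFINITE MATRIX TO CONVERGENCE

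A convergence proof for linear temporal difference (TD) learning has two parts. The first shows that the key matrix of the expected update is positive definite (p.d.). The second, which is the harder one, passes from the expected update to the random iterates. For MRetrace, Chen et al. [2023] settled the first part through row and column sums, and the second through the theorem of Borkar and Meyn [2000]. That theorem requires martingale difference noise. Independent samples provide such noise, but samples along a trajectory generally do not.

Two approaches to the second part are common in reinforcement learning. One compares the iterates with an ordinary differential equation (ODE). Tsitsiklis and Van Roy [1997] analyzed on-policy TD by invoking a general theorem of this kind. Liu et al. [2025] extended the Borkar–Meyn theorem to Markov noise, using rescaled iterates and a compactness argument. The cost is a substantial general theory, in which boundedness of the iterates needs its own proof.

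The other approach turns the squared error into an almost supermartingale. For independent samples this is quick once the theorem of Robbins and Siegmund [1971] is granted, but trajectories need more work. Bertsekas and Tsitsiklis [1996, Proposition 4.8] handled Markov noise by grouping the iterates into blocks. Qian et al. [2026] refined the method with shrinking blocks, whose noise is split into a martingale difference and a bias. Zhang [2025] formalized this route in Lean, for step sizes $(t+2)^{-\nu}$ with $2/3<\nu<1$ in the Markov case.

Table 1: Comparison of routes to convergence with probability one.

| Route | Samples | Step sizes | Main imported results |
|---|---|---|---|
| Chen et al. [2023] | independent | all Robbins–Monro | Borkar–Meyn |
| One-step squared error | independent | all Robbins–Monro | Robbins–Siegmund |
| Liu et al. [2025] | also Markov | decreasing and regular | Arzelà–Ascoli, and a strong law or Poisson's equation |
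| Qian et al. [2026], Zhang [2025] | also Markov | prescribed schedules | supermartingale convergence |
| This paper | also Markov | all Robbins–Monro | none |

Our proof borrows the blocks of Bertsekas and Tsitsiklis, whose proposition is the closest precedent for Lemma 4.6. It also borrows the idea of arguing on a fixed sample path from weighted noise sums [Kushner and Clark, 1978, Kulkarni and Horn, 1996, Wang et al., 1996]. Kouritzin and Sadeghi [2015] apply that idea to linear recursions with symmetric matrices and polynomial step sizes, taking strong laws for the coefficients as input. We claim a simplification of the proof, and do not claim that convergence of p.d. linear recursions is new.

**Contributions:** We prove Theorem 4.5 of Chen et al. [2023] from first principles, together with their Theorem 4.6, for which they gave a sketch. (Their numbering is that of the submitted manuscript.) The simplification is that only sums over *complete* blocks are needed, and these sums do not involve the iterates. Their second moments are summable, so no maximal inequality or strong law is required. We never take the expectation of an iterate, and boundedness needs no separate argument.

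Section 2 fixes the setting, and Section 3 recalls the algorithms and bounds their key matrices. Section 4 proves convergence. Section 5 clarifies three points of the original formulation and is not used in Section 4.

## 2 NOTATION AND BACKGROUND

Consider a Markov decision process with a finite state space $S$, transition function $T$, reward function $R$ and discount factor $\gamma\in[0,1)$. The behavior policy $\mu$ and the target policy $\pi$ have state transition matrices $\mathbf P_\mu$ and $\mathbf P_\pi$, and $d_\mu$ is the stationary distribution of $\mathbf P_\mu$. The feature matrix $\Phi$ has rows $\phi(s)^\top$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

The sample at time $t$ is $Y_t=(s_t,a_t,r_{t+1},s_t')$, where $a_t\sim\mu(\cdot|s_t)$, $s_t'\sim T(s_t,a_t,\cdot)$ and $r_{t+1}=R(s_t,a_t,s'_t)$. Either $s_{t+1}=s_t'$ (a trajectory), or $s_{t+1}$ is a fresh draw from $d_\mu$ (independent sampling). The initial state is arbitrary. Both schemes have the following property.

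**(M)** Given $Y_0,\dots,Y_{t-1}$ and $s_t$, the law of $(Y_t,s_{t+1})$ depends only on $s_t$.

Hence $(s_t)$ is a Markov chain with stationary distribution $d_\mu$, and we call its transition matrix $\mathbf P$. The symbol $\mathbb E$ refers to the actual process, and $\mathbb E_\mu$ to one sample with $s_t\sim d_\mu$. We abbreviate $\phi_t=\phi(s_t)$ and $\phi_t'=\phi(s_t')$, and define

$$
\rho_t=\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)},\qquad x(s)=\min_{a:\,\pi(a|s)>0}\frac{\mu(a|s)}{\pi(a|s)},\qquad x_t=x(s_t).
$$

Chen et al. take $\pi$ deterministic, with its action chosen by $\mu$ with positive probability in each state. The factor $\rho_t$ then performs the sub-sampling, since it vanishes on all other actions. We use only that $\rho_t$ is bounded and that

$$
\mathbb E[\rho_t\,|\,s_t]=1,\qquad 0\le x_t\rho_t\le1. \tag{1}
$$

With finitely many actions, this also admits every stochastic target policy covered by $\mu$.

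## 3 MRETRACE AND ITS KEY MATRIX

### 3.1 THE UPDATES

MRetrace, iteration (12) of Chen et al., is

$$
\theta_{t+1}=\theta_t+\alpha_t(\mathbf b_t-\mathbf A_t\theta_t), \tag{2}
$$

with coefficients

$$
\mathbf A_t=\rho_t\phi_t(\phi_t-\gamma x_t\phi_t')^\top,\qquad \mathbf b_t=\rho_tr_{t+1}\phi_t. \tag{3}
$$

A coefficient without its time index denotes its mean, as in $\mathbf A=\mathbb E_\mu[\mathbf A_t]$ and $\mathbf b=\mathbb E_\mu[\mathbf b_t]$.

The original theorem writes $\mathbf A$ with $\bar\phi_t=\mathbb E_\pi[\phi_{t+1}]$ in place of $\phi_t'$. For state features, $\bar\phi_t$ can be read as $\phi_t'$ itself or as $\sum_{s'}[\mathbf P_\pi]_{s_ts'}\phi(s')$. Both readings give the same $\mathbf A$, because $\mathbb E[\rho_t\bar\phi_t|s_t]=\mathbb E[\rho_t\phi'_t|s_t]$.

TD-MRetrace, as given in Table 1 of Chen et al., also updates a second vector on every transition:

$$
\omega_{t+1}=\omega_t+\alpha_t(\mathbf b^{\rm on}_t+\mathbf H_t\theta_t-\mathbf A^{\rm on}_t\omega_t), \tag{4}
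$$

where $\mathbf b_t^{\rm on}=r_{t+1}\phi_t$, $\mathbf H_t=\gamma\phi_t(\bar\phi_t-\phi_t')^\top$ and $\mathbf A^{\rm on}_t=\phi_t(\phi_t-\gamma\phi_t')^\top$.

### 3.2 POSITIVE DEFINITENESS

The next lemma combines the stationarity argument of Tsitsiklis and Van Roy [1997] with the bound $x_t\rho_t\le1$, which is the sample form of inequality (29) of Chen et al.

**Lemma 3.1.** *For every vector $v$, both $v^\top\mathbf Av$ and $v^\top\mathbf A^{\rm on}v$ are at least $(1-\gamma)\sum_sd_\mu(s)(v^\top\phi(s))^2$.*

*Proof.* Under $\mathbb E_\mu$, the variables $V=v^\top\phi_t$ and $V'=v^\top\phi_t'$ have the same law. By (1),

$$
v^\top\mathbf Av=\mathbb E_\mu[V^2]-\gamma\,\mathbb E_\mu[x_t\rho_tVV']\ge\mathbb E_\mu[V^2]-\tfrac\gamma2\,\mathbb E_\mu[V^2+V'^2]=(1-\gamma)\,\mathbb E_\mu[V^2].
$$

For $\mathbf A^{\rm on}$, replace $x_t$ and $\rho_t$ by $1$. □

## 4 CONVERGENCE

We work under the four assumptions of Chen et al. Their moment conditions on the features hold automatically because $S$ is finite.

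**Assumption 4.1.** *The chain $(s_t)$ is irreducible and aperiodic. In particular, $d_\mu(s)>0$ for all $s$.*

**Assumption 4.2.** *$\mathbb E[r_{t+1}^2\,|\,s_t=s]<\infty$ for all $s$.*

**Assumption 4.3.** *The columns of $\Phi$ are linearly independent.*

**Assumption 4.4.** *The step sizes are numbers $\alpha_t\in(0,1]$ with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

The first lemma contains the only probabilistic estimate about the process.

**Lemma 4.5.** *(Block noise vanishes). Let Assumptions 4.1 and 4.4 hold. Let $f$ be a scalar, vector or matrix function of a sample with $\mathbb E_\mu\|f\|^2<\infty$, and let $B_1,B_2,\dots$ be disjoint, finite, non-random sets of times. Then, with probability one,*

$$
Z_j=\sum_{t\in B_j}\alpha_t\big(f(Y_t)-\mathbb E_\mu f\big)\longrightarrow0.
$$

*Proof.* Working entry by entry, assume that $f$ is scalar with $\mathbb E_\mu f=0$. Put $f_t=f(Y_t)$ and $g(s)=\mathbb E[f_t|s_t=s]$. Since $d_\mu>0$, we have $\sup_t\mathbb E f_t^2\le\max_s\mathbb E[f_t^2|s_t=s]<\infty$.

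By Assumption 4.1, some power of $\mathbf P$ has all entries at least some $\delta>0$. This power multiplies the range (maximum minus minimum) of any vector by at most $1-\delta$. As $d_\mu^\top\mathbf P^kg=0$, the entries of $\mathbf P^kg$ are bounded by its range, so they decay geometrically in $k$.

For $u>t$, property (M) gives $\mathbb E[f_tf_u]=\mathbb E[f_t\cdot(\mathbf P^{u-t-1}g)(s_{t+1})]$. Thus there are constants $C$ and $\lambda\in(0,1)$ with $|\mathbb E[f_tf_u]|\le C\lambda^{|t-u|}$ for all $t,u$. Using $\alpha_t\alpha_u\le(\alpha_t^2+\alpha_u^2)/2$, we get

$$
\mathbb E\sum_jZ_j^2\le C\sum_{t,u\ge0}\alpha_t\alpha_u\lambda^{|t-u|}\le\frac{2C}{1-\lambda}\sum_t\alpha_t^2<\infty.
$$

So $\sum_jZ_j^2$ is finite with probability one, and its terms tend to zero. □

**Lemma 4.6.** *(Blocks contract). Let Assumptions 4.1 and 4.4 hold. In (2), let $\mathbf A_t$ and $\mathbf b_t$ be any fixed functions of $Y_t$ with finite second moments under $\mathbb E_\mu$. Suppose that $v^\top\mathbf Av\ge c\|v\|^2$ for some $c>0$ and all $v$. Then $\theta_t\to\theta^*=\mathbf A^{-1}\mathbf b$ with probability one.*

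*Proof.* The matrix $\mathbf A$ is p.d., hence invertible. Put $e_t=\theta_t-\theta^*$ and $\xi_t=\mathbf b_t-\mathbf A_t\theta^*$. Then $\mathbb E_\mu\xi_t=0$ and

$$
e_{t+1}=e_t+\alpha_t(\xi_t-\mathbf A_te_t). \tag{5}
$$

Let $K=1+\mathbb E_\mu[\|\mathbf A_t\|+\|\xi_t\|]$, so that $c\le\|\mathbf A\|\le K$, and fix $0<h\le c/(32K^2)$.

Since $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, all large times can be cut into consecutive blocks $[p,q)$ whose total step size $\tau=\sum_{p\le t<q}\alpha_t$ lies in $[h,2h]$. Apply Lemma 4.5 to $\xi_t$, $\mathbf A_t$ and $\|\mathbf A_t\|+\|\xi_t\|$. Because $\tau\ge h$, with probability one all but finitely many blocks satisfy

$$
\Big\|\sum\alpha_t\xi_t\Big\|\le\tau^2,\qquad\Big\|\sum\alpha_t(\mathbf A_t-\mathbf A)\Big\|\le\tau^2,\qquad\sum\alpha_t(\|\mathbf A_t\|+\|\xi_t\|)\le K\tau, \tag{6}
$$

where the sums run over the block.

Take such a block, and set $w=1+\|e_p\|$ and $M=\max_{p\le t\le q}\|e_t-e_p\|$. By (5) and (6), $M\le K\tau(w+M)$. Since $K\tau\le1/2$, this yields

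$$
M\le2K\tau w. \tag{7}
$$

Now sum (5) over the block:

$$
e_q=(\mathbf I-\tau\mathbf A)e_p+\sum\alpha_t\big[\xi_t-(\mathbf A_t-\mathbf A)e_p\big]-\sum\alpha_t\mathbf A_t(e_t-e_p).
$$

In the first term, $\|\mathbf I-\tau\mathbf A\|\le(1-2c\tau+K^2\tau^2)^{1/2}\le1-c\tau+K^2\tau^2/2$. The second term has norm at most $\tau^2w$ by (6). The third has norm at most $K\tau M\le2K^2\tau^2w$. Using $h\le\tau\le2h$ and $16K^2h\le c/2$, we obtain

$$
\|e_q\|\le(1-c\tau)\|e_p\|+4K^2\tau^2w\le\Big(1-\frac{ch}2\Big)\|e_p\|+16K^2h^2. \tag{8}
$$

Iterating (8) gives $\limsup\|e_p\|\le32K^2h/c\le1$ along the starting points of the blocks. Then (7) gives

$$
\limsup_{t\to\infty}\|e_t\|\le\big(32K^2/c+8K\big)h
$$

with probability one. Letting $h\to0$ along a sequence finishes the proof. □

**Theorem 4.7.** *(Convergence of MRetrace; Theorem 4.5 of Chen et al.). Under Assumptions 4.1–4.4 and from any initial vector, the iterates (2)–(3) converge with probability one to the TD fixed point $\theta^*=\mathbf A^{-1}\mathbf b$.*

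*Proof.* The coefficients (3) have finite second moments, by Assumption 4.2 and the boundedness of $\rho_t$, $x_t$ and the features. Since $d_\mu>0$ and $\Phi$ has independent columns, the lower bound in Lemma 3.1 is at least $c\|v\|^2$ for some $c>0$. Lemma 4.6 applies. □

**Theorem 4.8.** *(Convergence of TD-MRetrace; Theorem 4.6 of Chen et al.). Under the same assumptions, the iterates (4) converge with probability one to $\omega^*=(\mathbf A^{\rm on})^{-1}(\mathbf b^{\rm on}+\mathbf H\theta^*)$.*

*Proof.* Take $c$ as in the last proof, and choose $\varepsilon>0$ with $\varepsilon\|\mathbf H\|\le c$. The stacked vector $(\theta_t,\varepsilon\omega_t)$ follows a recursion of the form (2). Its coefficients have finite second moments, and their means are

$$
\begin{pmatrix}\mathbf A&0\\-\varepsilon\mathbf H&\mathbf A^{\rm on}\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\mathbf b\\ \varepsilon\mathbf b^{\rm on}\end{pmatrix}.
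$$

By Lemma 3.1, the quadratic form of this matrix at $(v,y)$ is at least

$$
c\|v\|^2+c\|y\|^2-c\|v\|\|y\|\ge\tfrac c2\big(\|v\|^2+\|y\|^2\big).
$$

Lemma 4.6 gives convergence to the solution of the mean system, which is $(\theta^*,\varepsilon\omega^*)$. □

## 5 REMARKS AND EXAMPLES

### 5.1 ABOUT TRAJECTORY SAMPLING

The 2-state example of Chen et al. has $\Phi=(1,2)^\top$, $\gamma=0.9$ and $x\equiv1/2$, and its target policy always moves to the second state. Along a trajectory, the mean of $\mathbf A_t$ given the past is $0.1$ in the first state and $2.2$ in the second, whereas $\mathbf A=1.15$. So $\mathbf A_t-\mathbf A$ is not a martingale difference even in this example. Lemma 4.5 is unaffected, since it needs only decaying correlations.

### 5.2 ABOUT THE SUB-SAMPLING CLOCK

Following Sutton et al. [2008], one may delete the transitions that disagree with a deterministic $\pi$ and let $t$ count only those retained. Assumption 4.1 then concerns the retained states $(s_t)$. Theorem 4.7 holds under this convention too, because (M) remains true and only the stationary law changes.

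To compute that law, let $\mathbf D_x=\operatorname{diag}(x(s))$, where $x(s)$ now equals the probability of retention in state $s$. The deleted transitions have matrix $\mathbf N=\mathbf P_\mu-\mathbf D_x\mathbf P_\pi$, whose row sums are below one. Along a trajectory, the retained states therefore have transition matrix $\mathbf P_\pi(\mathbf I-\mathbf N)^{-1}\mathbf D_x$. Since $d_\mu^\top\mathbf D_x\mathbf P_\pi=d_\mu^\top(\mathbf I-\mathbf N)$, their stationary law is $d_\mu(s)x(s)/\kappa$, where $\kappa=\sum_sd_\mu(s)x(s)$. Independent sampling gives the same law.

A retained sample has $\rho_t=1/x_t$, so the means of (3) become $\mathbf A/\kappa$ and $\mathbf b/\kappa$. Lemmas 4.5 and 4.6, with $\mathbb E_\mu$ replaced by the new stationary expectation, give the same limit $\mathbf A^{-1}\mathbf b$.

### 5.3 ABOUT THE TD-MRETRACE UPDATE

Equation (25) of Chen et al. has the term $\gamma\omega_t^\top(\phi_t'-\phi_t)$, while their Table 1 has $\gamma\omega_t^\top\phi_t'-\omega_t^\top\phi_t$. We follow the table, which gives the on-policy TD error that their proof sketch uses. The other form must be a misprint. With one state, one action, feature $1$ and reward $1$, it gives $\omega_{t+1}=\omega_t+\alpha_t$, which diverges.

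## 6 CONCLUSIONS AND FUTURE WORK

The convergence of MRetrace follows from three elementary estimates: the inequality $2|VV'|\le V^2+V'^2$ for the key matrix, a second-moment bound for block sums, and the contraction (8). The same estimates cover TD-MRetrace after its second vector is rescaled.

Like the original theorems, our proof concerns fixed policies and one-step updates. Natural next questions are whether it stays as short (i) with eligibility traces, and (ii) with policies that depend on the current weights.
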